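\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Df}[Tm]{Definition}
\newtheorem{Lm}[Tm]{Lemma}
\newtheorem{Rm}[Tm]{Remark}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{The spike complexity of adaptive sampling for time-space signals in reproducing kernel subspaces of mixed Lebesgue spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} An adaptive sensor saves resources by staying silent while its input is small. We ask how accurately a time-space signal can be recovered when an infinite array of such sensors may emit $N$ spikes in total. The signal lies in the unit ball of a reproducing kernel subspace of $L^{p,q}$ and the error is measured in $L^{r,s}$, where $1\le p<r\le\infty$ and $1\le q<s\le\infty$. We assume a nondegenerate kernel, a sufficiently dense array, and tolerance of an arbitrarily small input noise. We determine the minimax error up to constant factors for locally coupled sensors, for deterministic sensors with instantaneous global coupling, and for randomized sensors with such coupling (with cost and error in expectation). Uncoupled leaky integrate-and-fire machines are optimal among all local schemes. For $p\le q$, global inhibition attains the order of best $N$-term approximation. For $p>q$, neither global coupling nor randomization alone improves the order. Together they can improve the exponent, whose formula changes at $p=2q$. The lower bounds allow noncausal sensors with real-valued messages. The upper bounds are attained by causal time encoding machines and an iterative decoder.

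\medskip
\noindent\textbf{Keywords:} time encoding machine; mixed Lebesgue space; reproducing kernel subspace; minimax error; distributed sampling; randomization

\medskip
\noindent\textbf{MR(2020) Subject Classification:} 94A20, 46E22, 41A46, 68Q11.

\section{Introduction}

A time-varying signal may be concentrated in time and in space to quite different degrees. Mixed norms \cite{bp} measure the two kinds of concentration separately. With $x\in\R$ denoting time and $y\in\R^d$ denoting position, the norms of $L^{p,q}$ and $\ell^{p,q}$ are
\[
\|f\|_{p,q}=\big\|\|f(x,y)\|_{L^q_y}\big\|_{L^p_x},\qquad
\|c\|_{p,q}=\big\|\|c(k,l)\|_{\ell^q_l}\big\|_{\ell^p_k}.
\]

A time encoding machine (TEM) represents its input by the instants at which it emits spikes. Exact recovery from these instants is known for bandlimited signals \cite{lt}, shift-invariant spaces \cite{gv,nke} and periodic bandlimited video \cite{asv}. Jiang and Sun \cite{js} extended the reproducing kernel subspaces of Nashed and Sun \cite{ns} to $L^{p,q}$. They placed a TEM at every point of a sufficiently dense set in space and recovered the signal exactly. Their machines must fire in every time interval of a fixed length. Hence every signal, including zero, costs infinitely many spikes, and their sampling conditions do not depend on $p$ and $q$.

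The attraction of adaptive sampling, for instance in event cameras \cite{gal}, is that a quiet input should cost little. The leaky integrate-and-fire machine without bias has this property. Feichtinger et al.\ \cite{fprsv} showed that it encodes a bandlimited signal with a uniform error proportional to its threshold. Carbajal and Romero \cite{cr} extended this to approximately bandlimited signals and uncertain devices, and Moser and Lunglmayr \cite{ml} studied the sparsity of the output. These results concern one channel. For an array, they leave two basic questions. What is the smallest error that $N$ spikes can guarantee? Does it help if the sensors hear one another?

In this paper we answer both questions, up to constant factors, for the spaces of \cite{js}. Let the signal range over the unit ball of a reproducing kernel subspace of $L^{p,q}$, let the error be measured in $L^{r,s}$, and put
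\begin{equation}\label{exps}
1\le p<r\le\infty,\qquad 1\le q<s\le\infty,\qquad
\gamma_1=\frac1p-\frac1r,\qquad \gamma_2=\frac1q-\frac1s .
\end{equation}
We assume the gap condition of \cite{js} on the sensors, a nondegeneracy condition on the kernel, and tolerance of some positive input noise, however small. The optimal error then has order $N^{-\gamma}$, where
\[
\begin{array}{ll}
\displaystyle\gamma=\frac{\min\{p\gamma_1,q\gamma_2\}}{\max\{p,q\}}
&\text{if each sensor hears finitely many others,}\\[3mm]
\displaystyle\gamma=\min\Big\{\gamma_1,\frac{q\gamma_2}{\max\{p,q\}}\Big\}
&\text{for deterministic sensors that hear every spike at once,}\\[3mm]
\displaystyle\gamma=\min\Big\{\gamma_1,\frac{q\gamma_2}{\max\{p-q,q\}}\Big\}
&\text{for randomized sensors that hear every spike at once.}
\end{array}
\]
The first line holds with or without randomization. In the last line a logarithmic factor can occur when $r=\infty$, and we determine it too. For comparison, best $N$-term approximation of the unit ball of $\ell^{p,q}$ in $\ell^{r,s}$, where the entries are selected with full knowledge of the sequence, has exponent $\min\{\gamma_1,\gamma_2\}$; see \cite{hs}.

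The differences arise because a sensor that sees a weak pulse cannot tell whether the pulse is isolated or belongs to a burst of many simultaneous pulses. Mixed norms weigh these two situations differently. The optimal machines respond in simple ways. In the local model, a constant threshold cannot be improved. For $p<q$, the common threshold rises as a power of the recent spike count. For $p>q$, it falls as a power of that count, and detectors with fixed random gains start the resulting cascade.

Several ideas come from other subjects. Communication between sites that observe separate streams is the subject of distributed functional monitoring \cite{cmy,wz}. Multiplication by heavy-tailed random numbers underlies priority sampling \cite{dlt} and precision sampling \cite{ako}. Control of sensitivity by the activity of a population is called normalization in neuroscience \cite{ch}. The lower bounds use the rectangle property of communication protocols \cite{kn}. To our knowledge, the orders above and the optimality of these machines are new.

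Section 2 defines the sampling schemes and states the main theorem. Section 3 proves the lower bounds. Section 4 constructs the optimal machines and the reconstruction algorithm.

\section{Adaptive sampling schemes in reproducing kernel subspaces}

All functions are real-valued. We write $z=(x,y)$ and $w=(x',y')$ for points of $\R^{d+1}$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the exponents, the kernel, the sensor positions and the fixed parameters $D,\delta,\delta',\alpha$ introduced below. They depend on nothing else.

For a function $H$ of two variables, put
\[
\|H\|_{\cW^0}=\max\Big\{\sup_a\int|H(a,b)|\,db,\ \sup_b\int|H(a,b)|\,da\Big\}.
\]
For a kernel $K(z;w)$, put $K^*(x,x')=\|K(x,\cdot\,;x',\cdot)\|_{\cW^0}$ and $\|K\|_{\cW}=\|K^*\|_{\cW^0}$, and let
\[
\omega_\delta(K)(z;w)=\sup_{|z'|,|w'|\le\delta}|K(z+z';w+w')-K(z;w)|.
\]
As in \cite{js}, we assume throughout that
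\begin{equation}\label{ker}
\|K\|_{\cW}<\infty,\qquad \lim_{\delta\to0}\|\omega_\delta(K)\|_{\cW}=0,\qquad
\int K(z;z')K(z';w)\,dz'=K(z;w).
\end{equation}

\begin{Lm}[{\cite[Lemma 2.3]{js}}]\label{schur}
An integral operator with kernel $H$ has norm at most $\|H\|_{\cW}$ on $L^{p,q}$, for all $1\le p,q\le\infty$.
\end{Lm}

Thus $Tf(z)=\int K(z;w)f(w)\,dw$ is a bounded idempotent operator. Its range $V_{p,q}=TL^{p,q}$ is the reproducing kernel subspace, with point values given by $f(z)=Tf(z)$.

The sensors are located at the points $y_j\in\R^d$, $j\in\N$. We always assume that the number of these points in a unit ball is uniformly bounded. The traces of a signal are $\cR f=(f(\cdot,y_j))_{j\in\N}$, and the input space is $X=L^p(\R;\ell^q(\N))$. For a fixed $D>0$ we use the cubes
\[
Q_{k,l}=D(k,l)+[-D/2,D/2)^{d+1},\qquad (k,l)\in\Z\times\Z^d .
\]

\begin{Lm}\label{amal}
For $1\le p,q\le\infty$ and $f\in V_{p,q}$,
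\[
\big\|\big(\textstyle\sup_{Q_{k,l}}|f|\big)_{k,l}\big\|_{p,q}\le C\|f\|_{p,q}.
\]
Consequently $\|\cR f\|_X\le C\|f\|_{p,q}$, and $V_{p,q}\subset V_{r,s}$ when $p\le r$ and $q\le s$.
\end{Lm}
{\bf Proof}\ Choose $\delta_0>0$ with $\|\omega_{\delta_0}(K)\|_{\cW}<\infty$ and put
$F(z)=\int(|K|+\omega_{\delta_0}(K))(z;w)|f(w)|\,dw$.
Then $\|F\|_{p,q}\le C\|f\|_{p,q}$, and $|f(z)|\le F(z')$ whenever $|z-z'|\le\delta_0$. Hence $\sup_Q|f|\le C\int_QF$ for each cube $Q=Q_{k,l}$. The inequalities of H\"older and Minkowski give the first claim. The others follow from it, since the spatial projection of a cube contains a bounded number of sensors. \eop

The upper bounds need the \emph{gap condition} of \cite[Theorem 4.3]{js}: for some $\delta,\delta'>0$,
\begin{equation}\label{gap}
\bigcup_jB(y_j,\delta')=\R^d,\qquad
\varepsilon_0:=\|K\|_{\cW}\,\|\omega_{\sqrt{\delta^2+\delta'^2}}(K)\|_{\cW}<1 .
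\end{equation}
By \eqref{ker}, it holds for every sufficiently dense array. The lower bounds need signals to be present in all parts of time and space. We call $K$ \emph{nondegenerate} if, for some $D,c_*>0$, each cube $Q=Q_{k,l}$ contains a point $z_Q$ with
\begin{equation}\label{nd}
\int_Q|K(z_Q;w)|\,dw\ge c_* .
\end{equation}
No rate of off-diagonal decay is required. From now on the exponents satisfy \eqref{exps}.

\begin{Df}\label{scheme}
A spike is a triple $(x,j,m)\in\R\times\N\times\R$, consisting of a time, a sensor and a message. A deterministic scheme consists of
\begin{itemize}
\item[(i)] a reflexive and symmetric relation ``$j$ hears $i$'' on the sensors;
\item[(ii)] for each sensor $j$, a rule that either proposes a spike $(x,j,m)$ or abstains, depending on its input $u_j$ and on the ordered list of spikes emitted so far by the sensors it hears;
\item[(iii)] a decoder, which maps finite lists of spikes to $L^{r,s}$.
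\end{itemize}
The run on $u=(u_j)\in X$ starts from the empty list. At each step the proposal with the lexicographically least pair $(x,j)$ is emitted and appended to the list. The run stops when all sensors abstain. The final list is $S(u)$, its length is $|S(u)|$, and the decoded signal is $\widehat f(u)$. We put $|S(u)|=\infty$ if the run never stops, or if at some step there are proposals but no least one.
\end{Df}

A scheme is \emph{local} if each sensor hears only finitely many sensors, and \emph{uncoupled} if each hears only itself. A \emph{randomized scheme} is a family of deterministic schemes with a common hearing relation, indexed by a random parameter $\omega$. We require the output and the reconstruction error for each fixed input to be measurable in $\omega$. The parameter is known to all sensors and to the decoder, and the input does not depend on it.

This class is deliberately wide. The rules may differ between sensors, may use the future of their own inputs, and may convey information by silence. One message may describe an entire trace.

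\begin{Df}\label{cost}
A pair $(f,u)$ is admissible at noise level $\eta$ if
\[
f\in V_{p,q},\qquad \|f\|_{p,q}\le1,\qquad \|u-\cR f\|_X\le\eta .
\]
The cost and the error of a scheme at level $\eta$ are the suprema of $\EE|S(u)|$ and of $\EE\|f-\widehat f(u)\|_{r,s}$ over these pairs. Let $e_N^{\rm ran}$ be the infimum of the error over all $\eta>0$ and all randomized schemes of cost at most $N$ at level $\eta$. Define $e_N^{\rm det}$ likewise with deterministic schemes, and $e_N^{\rm loc}$ with local randomized schemes.
\end{Df}

The noise level may decrease with $N$ as fast as one wishes. It only prevents a sensor from reading arbitrarily distant events off the exact tails in its trace. The following theorem is the main result.

\begin{Tm}\label{main}
Assume \eqref{exps}, \eqref{ker}, \eqref{gap} and \eqref{nd}. Then, for all integers $N\ge1$,
\begin{align}
e_N^{\rm loc}&\asymp N^{-\min\{p\gamma_1,q\gamma_2\}/\max\{p,q\}},\label{eloc}\\
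e_N^{\rm det}&\asymp N^{-\gamma_1}+N^{-q\gamma_2/\max\{p,q\}},\label{edet}\\
e_N^{\rm ran}&\asymp N^{-\gamma_1}L_N+N^{-q\gamma_2/\max\{p-q,q\}},\label{eran}
\end{align}
where $L_N=1$ if $r<\infty$ and $L_N=(\log 2N)^{1/s}$ if $r=\infty$. Each order is attained by causal, time-invariant encoders with messages in $\{-1,0,1\}$. The order \eqref{eloc} is attained by identical uncoupled leaky integrate-and-fire machines with a constant threshold.
\end{Tm}

Comparison of the exponents shows exactly when communication is useful.
\begin{itemize}
\item If $p<q$ and $p\gamma_1<q\gamma_2$, then $e_N^{\rm ran}\asymp e_N^{\rm det}$, and both are smaller than $e_N^{\rm loc}$ by a power of $N$.
\item If $p>q$ and $p\gamma_1>q\gamma_2$, then $e_N^{\rm det}\asymp e_N^{\rm loc}$, and $e_N^{\rm ran}$ is smaller than both by a power of $N$.
\item In all other cases, including $p=q$ and $r=s$, the three orders agree.
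\end{itemize}

\begin{exam}\rm
Let $V_{p,q}$ be a shift-invariant space with a continuous stable generator in the Wiener amalgam space, such as a tensor-product B-spline. Its kernel satisfies \eqref{ker} by \cite[Example 2.1]{js}. The kernel is nonzero and invariant under simultaneous integer shifts, so \eqref{nd} holds for a large integer $D$. For a sufficiently dense array, Theorem \ref{main} gives the following orders.
\[
\begin{array}{c|c|c|c|c}
(p,q;r,s)&e_N^{\rm loc}&e_N^{\rm det}&e_N^{\rm ran}&N^{-\min\{\gamma_1,\gamma_2\}}\\ \hline
(1,2;2,\infty)&N^{-1/4}&N^{-1/2}&N^{-1/2}&N^{-1/2}\\
(2,1;\infty,2)&N^{-1/4}&N^{-1/4}&N^{-1/2}(\log2N)^{1/2}&N^{-1/2}\\
(3,1;\infty,2)&N^{-1/6}&N^{-1/6}&N^{-1/4}&N^{-1/3}
\end{array}
\]
In the last two rows, no scheme attains the order of best $N$-term approximation. For a compactly supported generator, Theorem \ref{main} also holds with $\eta=0$; see Remark \ref{nonoise}.
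\end{exam}

\section{Lower bounds}

In this section we prove the lower estimates in Theorem \ref{main}.

\begin{Tm}\label{lower}
Assume \eqref{exps}, \eqref{ker} and \eqref{nd}. Suppose that a randomized scheme has cost at most $N$ and error $\cE$ at some level $\eta>0$. Then, with constants independent of $\eta$ and of the scheme:
\begin{itemize}
\item[(i)] $\cE\gtrsim N^{-\gamma_1}+N^{-\gamma_2}$;
\item[(ii)] if the scheme is local, $\cE\gtrsim N^{-\min\{p\gamma_1,q\gamma_2\}/\max\{p,q\}}$;
\item[(iii)] if $p>q$, then $\cE\gtrsim N^{-q\gamma_2/(p-q)}$, and if the scheme is also deterministic, $\cE\gtrsim N^{-q\gamma_2/p}$;
\item[(iv)] if $r=\infty$, then $\cE\gtrsim N^{-1/p}(\log2N)^{1/s}$.
\end{itemize}
\end{Tm}

The proof uses two lemmas. The first limits the information carried by silence. Distances and connected components of sets of sensors refer to the graph of the hearing relation.

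\begin{Lm}\label{silence}
Fix a deterministic scheme.
\begin{itemize}
\item[(i)] Let $S(u)$ and $S(u')$ be finite, and let $H$ be the set of sensors that fire in at least one of the two runs. Let $H_0$ be a union of connected components of $H$. If $u_j=u_j'$ for all $j\in H_0$, then the sensors in $H_0$ emit the same ordered list in both runs. In particular, $S(u)=S(u')$ if the inputs agree on $H$.
\item[(ii)] Suppose that $u^1,\dots,u^m$ have the same finite output. If every component $u_j$ of $u$ equals one of $u^1_j,\dots,u^m_j$, then $u$ has that output too.
\end{itemize}
\end{Lm}
{\bf Proof}\ (i) In both runs, every spike heard in $H_0$ comes from $H_0$. The proposals of the sensors in $H_0$ are therefore determined by their inputs and by the sublist that $H_0$ has emitted so far. The next member of this sublist is the least of these proposals. Since the run stops, the sublist ends exactly when all these sensors abstain. The claim follows by induction on its length.

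(ii) After any initial segment of the common output, each sensor acts on $u$ as it does in one of the given runs. The next spike of the common output is proposed in all these runs, and no smaller proposal is made in any of them. Hence it is also the next spike for $u$. After the whole list, all sensors abstain. \eop

The second lemma constructs pulses that are observed by separate groups of sensors. We index them by $\xi=(t,i)$ in the grid $\Xi=\{1,\dots,M\}\times\{1,\dots,n\}$. A \emph{row} consists of the points with a given $t$ and represents simultaneous pulses. A \emph{column} consists of the points with a given $i$. For $E\subset\Xi$ we write $|E|_{p,q}=\|\chi_E\|_{p,q}$.

\begin{Lm}\label{pulses}
Assume \eqref{nd}. There are constants $C_0\ge1$ and $c_0>0$ with the following property. Let $M,n,L\ge1$, $\eta>0$ and a locally finite graph on the sensors be given. Then there exist $\psi_\xi\in V_{p,q}$, $u_\xi\in X$ and finite sets $J_\xi\subset\N$, $\xi\in\Xi$, such that
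\begin{itemize}
\item[(i)] $u_\xi$ vanishes outside $J_\xi$, and $J_\xi$, $J_{\xi'}$ have distance greater than $L$ for $\xi\ne\xi'$;
\item[(ii)] $\sum_\xi\|\cR\psi_\xi-u_\xi\|_X\le\eta$;
\item[(iii)] for all $E,F\subset\Xi$,
\[
\Big\|\sum_{\xi\in E}\psi_\xi\Big\|_{p,q}\le C_0|E|_{p,q},\qquad
\Big\|\sum_{\xi\in E}\psi_\xi-\sum_{\xi\in F}\psi_\xi\Big\|_{r,s}\ge c_0|E\sd F|_{r,s}.
\]
\end{itemize}
\end{Lm}
{\bf Proof}\ For a cube $Q$ put $\psi_Q=T(\chi_Q\,{\rm sgn}\,K(z_Q;\cdot))$, so that $\psi_Q(z_Q)\ge c_*$. Fix $t$ and let $Q=Q_{t,l}$ with $|l|\to\infty$. Then, for fixed $z$, $\psi\in V_{p,q}$ and $j$,
\begin{equation}\label{limits}
\psi_Q(z)\to0,\qquad \psi(z_Q)\to0,\qquad \|\psi_Q(\cdot,y_j)\|_{L^p}\to0 .
\end{equation}
The first limit holds because $K(z;\cdot)\in L^1$. The second follows from Lemma \ref{amal}, since $q<\infty$. The third follows from the first by dominated convergence. Indeed,
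\[
|\psi_Q(x,y)|\le\int_{|x'-Dt|\le D/2}K^*(x,x')\,dx',
\]
and the right side is bounded, integrable in $x$, and independent of $l$.

Let $\varepsilon=\min\{\eta,c_*\}/(2Mn)$. We treat the points $\xi=(t,i)$ one at a time. Let $Z$ be the finite set of sensors within distance $L$ of the sets $J_{\xi'}$ already chosen. By \eqref{limits} we can choose a new cube $Q=Q_{t,l}$ such that $\psi_\xi=\psi_Q$ and $z_\xi=z_Q$ satisfy
\[
|\psi_\xi(z_{\xi'})|\le\varepsilon,\quad |\psi_{\xi'}(z_\xi)|\le\varepsilon\quad\text{for all earlier }\xi',\qquad
\|\chi_Z\cR\psi_\xi\|_X\le\varepsilon .
\]
Since $p,q<\infty$, there is a finite set $J_\xi\subset\N\setminus Z$ such that $u_\xi=\chi_{J_\xi}\cR\psi_\xi$ is within $2\varepsilon$ of $\cR\psi_\xi$. This gives (i) and (ii).

The first inequality in (iii) follows from Lemma \ref{schur}. The difference in the second has modulus at least $c_*/2$ at $z_\xi$ for every $\xi\in E\sd F$. Lemma \ref{amal}, with exponents $r,s$, completes the proof. \eop

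\noindent{\bf Proof of Theorem \ref{lower}}\ Apply Lemma \ref{pulses}, with the hearing graph in part (ii) and with the graph without edges in the other parts. The numbers $M,n,L$ and an amplitude $0<a\le1$ will be chosen in each part. To $E\subset\Xi$ associate the pair
\[
\Big(a\sum_{\xi\in E}\psi_\xi,\ a\sum_{\xi\in E}u_\xi\Big).
\]
It is admissible if $C_0a|E|_{p,q}\le1$, and we then call $E$ admissible. Write $S(E)$ for its output. Almost surely, the outputs of all the finitely many admissible sets are finite.

Call $\xi$ \emph{active} for $E$ if a sensor in $J_\xi$ fires in the run on $E$; we do not require $\xi\in E$. There are at most $|S(E)|$ active points. For admissible sets, Lemma \ref{silence} gives two rules.
\begin{itemize}
\item[(R1)] If $\xi$ is active neither for $E$ nor for $E\sd\{\xi\}$, then $S(E)=S(E\sd\{\xi\})$.
\item[(R2)] If $E_1,\dots,E_m$ have the same output, and $\chi_E$ agrees at each point with one of the $\chi_{E_i}$, then $E$ has that output.
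\end{itemize}
Equal outputs give equal reconstructions. So if $E$ and $F$ are random admissible sets, each of which separately is independent of $\omega$, the triangle inequality gives
\begin{equation}\label{two}
2\cE\ge c_0a\,\EE\big[\,|E\sd F|_{r,s}\,\chi_{\{S(E)=S(F)\}}\big].
\end{equation}

\noindent(i) Let $\Lambda$ be an admissible row or column. Choose $E\subset\Lambda$ and $\xi\in\Lambda$ uniformly and independently, and let $\pi(\Lambda)$ be the probability that $\xi$ is active for $E$. Then $\pi(\Lambda)\le N/\#\Lambda$. Put
\[
I(E)=\{\xi\in\Lambda:S(E\sd\{\xi\})=S(E)\}.
\]
By (R1), $\EE\#I(E)\ge(1-2\pi(\Lambda))\#\Lambda$. By (R2), the subsets of $\Lambda$ with output $S(E)$ are exactly the sets $E\sd I$ with $I\subset I(E)$. Hence, for fixed $\omega$, the map $E\mapsto F=E\sd I(E)$ is an involution that preserves the output. In particular $F$ is uniform and independent of $\omega$. Since $|I|_{r,s}\ge|\Lambda|_{r,s}\,\#I/\#\Lambda$ for $I\subset\Lambda$, inequality \eqref{two} yields
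\begin{equation}\label{cube}
2\cE\ge c_0a\,|\Lambda|_{r,s}\,(1-2\pi(\Lambda)).
\end{equation}
Take $\#\Lambda=4N$ and $a=(C_0|\Lambda|_{p,q})^{-1}$. A column gives $\cE\gtrsim N^{-\gamma_1}$ and a row gives $\cE\gtrsim N^{-\gamma_2}$.

\medskip
\noindent(ii) Put $\sigma=\max\{p,q\}$ and
\[
M=\lceil(8N)^{p/\sigma}\rceil,\quad n=\lceil(8N)^{q/\sigma}\rceil,\quad L=16N,\quad a=(2C_0)^{-1}(8N)^{-1/\sigma}.
\]
All rows and columns are admissible. Choose $\xi\in\Xi$ and $Y\subset\Xi$ uniformly and independently. Let $E$ and $F$ be the intersections of $Y$ with the row and the column of $\xi$. The two inputs agree on $J_\xi$.

Suppose that $\xi$ is active for exactly one of $E,F$, and let $j\in J_\xi$ fire in that run. Let $H$ be the set of sensors firing in either run. By Lemma \ref{silence}(i), the component of $j$ in $H$ contains a sensor at which the inputs differ. That sensor lies in some $J_{\xi'}$ with $\xi'\ne\xi$, so $|S(E)|+|S(F)|>L$. By Markov's inequality this has probability at most $2N/L=1/8$.

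The averages of $\pi(\Lambda)$ over rows and over columns therefore differ by at most $1/8$. One of them is at most $N/\max\{M,n\}=1/8$, so both are at most $1/4$. Applying \eqref{cube} to a row and a column with $\pi(\Lambda)\le1/4$, we obtain
\[
\cE\gtrsim a\,(M^{1/r}+n^{1/s})\gtrsim N^{-p\gamma_1/\sigma}+N^{-q\gamma_2/\sigma}.
\]

\noindent(iii) For a set $B$ with no point in row $t$, let $\tau(B,t)$ be the fraction of points $\xi$ in that row for which $S(B\cup\{\xi\})\ne S(B)$. Take $n=M\ge m$ and $a=C_0^{-1}(M+m^{p/q})^{-1/p}$. Every set with at most $m$ points in one row and at most one point in each other row is then admissible.

Let $Y$ contain one uniform point from each row, chosen independently. Choose a uniform row $t$, let $\xi$ be the point of $Y$ in it, and put $B=Y\setminus\{\xi\}$. Given $Y$, the point $\xi$ is uniform in $Y$. Given $(B,t)$, it is uniform in row $t$. By (R1),
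\begin{equation}\label{tau}
\EE\,\tau(B,t)\le\PP(\xi\text{ is active for }Y)+\PP(\xi\text{ is active for }B)\le\frac{2N}{M}.
\end{equation}

For a randomized scheme take $m=\lceil N^{q/(p-q)}\rceil$ and $M=4Nm\le4m^{p/q}$, so that $a\gtrsim m^{-1/q}$. Let $I$ be a uniform $m$-element subset of row $t$. By (R2), \eqref{tau} and the union bound, $S(B\cup I)=S(B)$ with probability at least $1/2$. Now \eqref{two} gives
\[
\cE\gtrsim m^{1/s-1/q}\gtrsim N^{-q\gamma_2/(p-q)} .
\]

For a deterministic scheme take $m=\lceil N^{q/p}\rceil\le N$ and $M=4N$, so that $a\gtrsim N^{-1/p}$. By \eqref{tau}, some pair $(B,t)$ has $\tau(B,t)\le1/2$. At least $2N$ points of row $t$ can then be added to $B$ individually without changing the output. By (R2), any $m$ of them can be added together. Hence $\cE\gtrsim N^{-1/p}m^{1/s}\ge N^{-q\gamma_2/p}$.

\medskip
\noindent(iv) Put
\[
m=2+\lfloor\tfrac12\log_4N\rfloor,\quad b=4^m,\quad h=\lceil24N/b\rceil,\quad M=n=bh,\quad a=C_0^{-1}(M+bm^{p/q})^{-1/p}.
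\]
Then $n\ge4m$, and $a\gtrsim N^{-1/p}$ because $b\le16\sqrt N$. Divide the rows into $b$ blocks of $h$ rows. We form a random admissible set $E$ by independent choices. In block $k$ choose a special row $t_k$ uniformly. Every other row receives one uniform point. The special row receives a uniform subset $Y_k\subset\{1,\dots,n\}$ of size $0$, $1$ or $m$, each size having probability $1/3$.

Let $B_k$ be $E$ with row $t_k$ emptied, and put $\tau_k=\tau(B_k,t_k)$. This variable is independent of $Y_k$. Let $\nu_k$ be the number of points in block $k$ that are active for $E$, and let $\xi$ be a new uniform point of row $t_k$. The sets $B_k\cup\{\xi\}$ and $B_k$ have the laws of $E$ conditioned on $\#Y_k=1$ and on $\#Y_k=0$, respectively. Given the first set, $\xi$ is uniform among its $h$ points in block $k$. As in \eqref{tau},
\[
\EE\tau_k\le\frac{3\,\EE\nu_k}{h}+\frac{3\,\EE\nu_k}{n},\qquad\text{so}\qquad
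\sum_{k=1}^b\EE\tau_k\le\frac{6N}{h}\le\frac b4 .
\]
Call block $k$ good if $Y_k=\emptyset$ and $\tau_k\le1/2$. By Markov's inequality, the number $\ell$ of good blocks satisfies $\EE\ell\ge b/6$.

Now condition on $\omega$, the positions of the special rows, the contents of all other rows, and $S(E)$. By (R2), the vectors $(Y_1,\dots,Y_b)$ that produce this output form a product set. Thus the $Y_k$ remain independent, and each has its original law conditioned on one factor of the product. Let $F$ be a conditionally independent copy of $E$. Then $S(F)=S(E)$, and $(F,\omega)$ has the same law as $(E,\omega)$.

If block $k$ is good for $E$, then by (R2) its factor contains all $m$-element subsets of some set of at least $n/2$ points. These subsets have original probability at least
\[
\frac13\Big(\frac{n/2-m}{n}\Big)^m\ge\frac1{3b},
\]
and their conditional probability is no smaller. Given also $E$, the probability that $F$ has $m$ points in the special row of some good block is therefore at least $1-e^{-\ell/(3b)}\ge\ell/(6b)$. It follows that $|E\sd F|_{\infty,s}\ge m^{1/s}$ with probability at least $1/36$. Inequality \eqref{two} proves (iv). \eop

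\begin{Rm}\label{nonoise}\rm
The assumption $\eta>0$ was used only in Lemma \ref{pulses}. Suppose that $V_{p,q}$ is shift-invariant and contains a nonzero compactly supported function. We can then take the $\psi_\xi$ to be translates of this function that are far apart in space, and put $u_\xi=\cR\psi_\xi$. In this case Theorem \ref{lower} also holds for $\eta=0$.
\end{Rm}

\section{Optimal timing sampling and reconstruction}

In this section we attain the lower bounds with one family of machines. We assume \eqref{exps}, \eqref{ker} and \eqref{gap}. We fix a leak $\alpha>0$ and a pair $(f,u)$ that is admissible at a level $0\le\eta\le1$, so that $\|u\|_X\le C$. Put
\[
g_j(x)=\int_{-\infty}^xe^{\alpha(t-x)}u_j(t)\,dt,\qquad
G_j(x)=\int_{-\infty}^xe^{\alpha(t-x)}|u_j(t)|\,dt .
\]

\begin{Df}\label{machine}
Let $\theta>0$, $\kappa\in\R$ and gains $A_j\ge0$ be given. At any stage of the run, let $\nu(x)$ be the number of spikes emitted so far by the whole array with times in $(x-1,x]$. The threshold and the potential of sensor $j$ are
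\[
\Theta(x)=\theta(1+\nu(x))^\kappa,\qquad
v_j(x)=g_j(x)-\sum_im_i\Theta_ie^{\alpha(x_i-x)} .
\]
The sum runs over the spikes $(x_i,j,m_i)$ emitted so far with $x_i\le x$, and $\Theta_i$ is the value of $\Theta(x_i)$ just before that spike was appended. Sensor $j$ proposes the first time $x$, not earlier than the last spike, at which one of the following holds:
\begin{itemize}
\item[(i)] $|v_j(x)|\ge\Theta(x)$. This is an IF spike, with message ${\rm sgn}\,v_j(x)$.
\item[(ii)] $A_jG_j(x)\ge\Theta(x)$, and $j$ has emitted no spike of this kind in $(x-1,x]$. This is a crossing spike, with message $0$.
\end{itemize}
Rule (i) has priority. If there is no such time, the sensor abstains.
\end{Df}

These rules are causal and time-invariant. An IF spike reduces $|v_j|$ by the current threshold, while a crossing spike only changes the spike count. Spikes with equal times are emitted one after another, and the threshold is updated after each. For $\kappa=0$ and $A_j=0$ the sensors need not hear one another. Each then fires when the leaky integral since its own last spike reaches $\pm\theta$, which is the integrate-and-fire machine of \cite{fprsv}.

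Write $I_k=[k,k+1)$, let $n_k$ be the number of spikes with times in $I_k$, and put
\[
b_{k,j}=e^\alpha G_j(k+1)/\theta,\qquad U_k=\|(b_{k,j})_j\|_{\ell^q}.
\]
Minkowski's inequality gives $\theta U_k\le e^\alpha\sum_{l\le k}e^{\alpha(l-k)}\int_{I_l}\|u(t)\|_{\ell^q}\,dt$. By Young's convolution inequality,
\begin{equation}\label{U}
\|U\|_{\ell^p}\le C/\theta,\qquad\text{and hence}\qquad
\|(\theta U_k^{1-\lambda})_k\|_{\ell^r}\le C\theta^\lambda\quad(0\le\lambda\le p\gamma_1).
\end{equation}
The second inequality uses $1-\lambda\ge p/r$.

\begin{Lm}\label{charge}
Suppose that for every $\varepsilon>0$ only finitely many pairs $(k,j)$ satisfy $A_jb_{k,j}\ge\varepsilon$. Then:
\begin{itemize}
\item[(i)] at each stage, either all sensors abstain or there is a least proposal;
\item[(ii)] at each stage, $|v_j(x)|\le G_j(x)\le\theta b_{k,j}$ for $x\in I_k$, and
\begin{equation}\label{budget}
\sum_{\text{\rm IF spikes in }I_k}(\Theta_i/\theta)^\sigma\le U_k^\sigma\qquad(q\le\sigma<\infty);
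\end{equation}
\item[(iii)] if the run stops, then for its final list and all $x$ and $j$,
\begin{equation}\label{final}
|v_j(x)|<\Theta(x),\qquad \#\{j:A_jG_j(x)\ge\Theta(x)\}\le\nu(x).
\end{equation}
\end{itemize}
\end{Lm}
{\bf Proof}\ Between spikes, $e^{\alpha x}v_j(x)$ has derivative $e^{\alpha x}u_j(x)$. At an IF spike of $j$ its modulus drops by $e^{\alpha x_i}\Theta_i$. Summing over the IF spikes of $j$, we get
\[
e^{\alpha x}|v_j(x)|+\sum_{x_i\le x}e^{\alpha x_i}\Theta_i\le e^{\alpha x}G_j(x).
\]
The right side is nondecreasing. This gives the first claim in (ii), and shows that the thresholds of the IF spikes of $j$ in $I_k$ have sum at most $\theta b_{k,j}$. Inequality \eqref{budget} follows because $\sigma\ge q\ge1$.

For a finite list, $\Theta$ is bounded below by some $\theta\varepsilon>0$. Sensor $j$ can propose a time in $I_k$ only if $\max\{1,A_j\}b_{k,j}\ge\varepsilon$. By \eqref{U} and the hypothesis, finitely many pairs $(k,j)$ qualify. For each sensor the first time is attained, since $v_j$, $G_j$, $\Theta$ and the indicator of the waiting period in rule (ii) are right-continuous. This proves (i).

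The spikes with times at most $x$ form an initial segment of the final list. After this segment no sensor proposes a time at most $x$. Hence both rules fail at $x$, which gives (iii). \eop

Next we describe the decoder, which adapts the iteration of \cite[Theorem 4.3]{js}. Let $\delta,\delta'$ be as in \eqref{gap}, and define
\begin{equation}\label{avg}
\cM u(k,j)=\frac{\alpha}{1-e^{-\alpha\delta}}\Big(g_j((k+1)\delta)-e^{-\alpha\delta}g_j(k\delta)\Big).
\end{equation}
This is a weighted average of $u_j$ over $[k\delta,(k+1)\delta]$. The list of spikes determines $g_j-v_j$. Let $\widehat c$ be given by \eqref{avg} with $g_j-v_j$ in place of $g_j$. Choose a measurable partition of $\R^d$ into sets $D_j\subset B(y_j,\delta')$, and put
\[
Pc(x,y)=\sum_{k,j}c(k,j)\chi_{[k\delta,(k+1)\delta)}(x)\chi_{D_j}(y),\qquad
[v]_{r,s}=\|(v_j(k\delta))_{k,j}\|_{r,s}.
\]

\begin{Lm}\label{decode}
If the run stops, the iteration
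\begin{equation}\label{iter}
f_1=TP\widehat c,\qquad f_{n+1}=f_1+(I-TP\cM\cR)f_n
\end{equation}
converges in $L^{r,s}$ at the rate $\varepsilon_0^n$. Its limit $\widehat f$ satisfies $\|f-\widehat f\|_{r,s}\le C([v]_{r,s}+\eta)$.
\end{Lm}
{\bf Proof}\ For $h\in V_{r,s}$, the value $P\cM\cR h(z)$ is an average of values of $h$ at points within $\sqrt{\delta^2+\delta'^2}$ of $z$. Therefore
\[
|h(z)-P\cM\cR h(z)|\le\int\omega_{\sqrt{\delta^2+\delta'^2}}(K)(z;w)|h(w)|\,dw .
\]
By Lemma \ref{schur}, $I-TP\cM\cR$ has norm at most $\varepsilon_0$ on $V_{r,s}$. The maps $P:\ell^{r,s}\to L^{r,s}$ and $\cM:X\to\ell^{p,q}\subset\ell^{r,s}$ are bounded, and
\[
\|\cM\cR f-\widehat c\|_{r,s}\le\|\cM(\cR f-u)\|_{r,s}+\|\cM u-\widehat c\|_{r,s}\le C(\eta+[v]_{r,s}).
\]
This is finite by Lemma \ref{charge}(ii) and \eqref{U}. So the iteration converges as claimed, and $f-\widehat f=(TP\cM\cR)^{-1}TP(\cM\cR f-\widehat c)$ gives the estimate. \eop

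We use this decoder in the next three theorems. Each $I_k$ contains a bounded number of points of $\delta\Z$, so bounds for $\|v(x)\|_{\ell^s}$ on the intervals $I_k$ can be summed by \eqref{U}. We first treat uncoupled machines.

\begin{Tm}\label{TA}
Assume \eqref{gap}. For $\kappa=0$ and $A_j=0$, the machine satisfies
\[
|S(u)|\le C\theta^{-\max\{p,q\}},\qquad
\|f-\widehat f\|_{r,s}\le C\big(\theta^{\min\{p\gamma_1,q\gamma_2\}}+\eta\big).
\]
\end{Tm}
{\bf Proof}\ Take $\sigma=\max\{p,q\}$ in \eqref{budget}. At every stage $\sum_kn_k\le\sum_kU_k^\sigma\le\|U\|_{\ell^p}^\sigma$. Thus the run stops, with the stated cost. For $\lambda=\min\{p\gamma_1,q\gamma_2\}\le1-q/s$ and $x\in I_k$,
\[
\|v(x)\|_{\ell^s}\le\|v(x)\|_{\ell^\infty}^\lambda\|v(x)\|_{\ell^q}^{1-\lambda}\le\theta U_k^{1-\lambda}.
\]
Now apply \eqref{U} and Lemma \ref{decode}. \eop

For $p<q$, each spike should inhibit the whole array.

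\begin{Tm}\label{TB}
Assume \eqref{gap} and $p\le q$. For $\kappa=1/p-1/q$ and $A_j=0$, the machine satisfies
\[
|S(u)|\le C\theta^{-p},\qquad
\|f-\widehat f\|_{r,s}\le C\big(\theta^{p\min\{\gamma_1,\gamma_2\}}+\eta\big).
\]
\end{Tm}
{\bf Proof}\ The $i$th spike in $I_k$ has threshold at least $\theta i^\kappa$. Since $1+\kappa q=q/p$, inequality \eqref{budget} gives
\[
\frac pq\,n_k^{q/p}\le\sum_{i=1}^{n_k}i^{\kappa q}\le U_k^q .
\]
Hence $n_k\le CU_k^p$ at every stage, which proves the cost bound.

Let $x\in I_k$, $\overline U_k=U_{k-1}+U_k$ and $\lambda=p\min\{\gamma_1,\gamma_2\}$. If $\overline U_k\le1$, then $\|v(x)\|_{\ell^s}\le\theta\overline U_k\le\theta\overline U_k^{\,1-\lambda}$. If $\overline U_k>1$, then $\Theta(x)\le\theta(1+n_{k-1}+n_k)^\kappa\le C\theta\overline U_k^{\,1-p/q}$, and so
\[
\|v(x)\|_{\ell^s}\le\Theta(x)^{q\gamma_2}(\theta\overline U_k)^{1-q\gamma_2}
\le C\theta\overline U_k^{\,1-p\gamma_2}\le C\theta\overline U_k^{\,1-\lambda}.
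\]
The sequence $\overline U$ also satisfies \eqref{U}, and Lemma \ref{decode} completes the proof. \eop

For $p>q$, each spike should excite the array. Put
\begin{equation}\label{par}
\sigma=\max\{q,p/2\},\qquad \frac1\rho=\frac1\sigma-\frac1p,\qquad
\lambda_0=\frac{\gamma_2}{1/q-1/\rho}=\frac{pq\gamma_2}{\max\{p-q,q\}} .
\end{equation}
Then $q\le\sigma<p\le\rho$. The gains below are drawn once and stay fixed for all time.

\begin{Tm}\label{TC}
Assume \eqref{gap} and $p>q$. Let $\kappa=-1/\rho$, and let the gains be independent with $\PP(A_j>t)=t^{-\rho}$ for $t\ge1$. Then
\[
\EE|S(u)|\le C\theta^{-p},\qquad
\EE\|f-\widehat f\|_{r,s}\le C\big(\theta^{p\gamma_1}L(\theta)+\theta^{\lambda_0}+\eta\big),
\]
where $L(\theta)=1$ if $r<\infty$ and $L(\theta)=(\log(2+1/\theta))^{1/s}$ if $r=\infty$.
\end{Tm}
{\bf Proof}\ Since $\rho\ge p$, we have
\begin{equation}\label{tail}
\PP(A_jb_{k,j}\ge t)\le(b_{k,j}/t)^p\qquad(t>0).
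\end{equation}
Also $\sum_{k,j}b_{k,j}^p\le\sum_kU_k^p<\infty$. By the Borel--Cantelli lemma, Lemma \ref{charge} applies almost surely.

We first show that the excitation does not run away. Consider any finite stage and put $Z_k=n_{k-1}+n_k$. Just before a spike in $I_k$ was appended, $1+\nu$ was at most $Z_k$ at the time of that spike. Its threshold was thus at least $\theta Z_k^{-1/\rho}$. By \eqref{budget}, $I_k$ contains at most $U_k^\sigma Z_k^{\sigma/\rho}$ IF spikes. Sensor $j$ has at most one crossing spike in $I_k$, and if it has one then
\[
c_{k,j}:=\min\{1,A_jb_{k,j}\}\ge Z_k^{-1/\rho}.
\]
Since $\sigma/\rho=1-\sigma/p$, we obtain
\[
n_k\le Y_kZ_k^{1-\sigma/p},\qquad Y_k:=U_k^\sigma+\sum_jc_{k,j}^\sigma .
\]
If $Y_k\le1/4$, this gives $n_k\le Z_k/4$, because $Z_k$ is a nonnegative integer. Otherwise Young's inequality gives $n_k\le Z_k/4+CY_k^{p/\sigma}$. As $\sum_kZ_k=2\sum_kn_k<\infty$, it follows that
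\begin{equation}\label{count}
\sum_kn_k\le C\sum_kY_k^{p/\sigma}\chi_{\{Y_k>1/4\}} .
\end{equation}
The right side does not depend on the stage.

We have $\EE c_{k,j}^\sigma\le Cb_{k,j}^\sigma$ because $\sigma<\rho$. Integration of \eqref{tail} over $0<t<1$ gives $\EE c_{k,j}^{2p}\le2b_{k,j}^p$. Rosenthal's inequality \cite{ros} states that independent variables $X_j\ge0$ satisfy
\[
\EE\Big(\sum_jX_j\Big)^\beta\le C_\beta\Big[\Big(\sum_j\EE X_j\Big)^\beta+\sum_j\EE X_j^\beta\Big],\qquad\beta\ge1 .
\]
With $\beta=2p/\sigma$ it yields $\EE Y_k^{2p/\sigma}\le C(U_k^{2p}+U_k^p)$. Consequently
\[
\EE\big[Y_k^{p/\sigma}\chi_{\{Y_k>1/4\}}\big]\le CU_k^p .
\]
For $U_k\ge1$ this follows from the Cauchy--Schwarz inequality, and for $U_k<1$ from $\chi_{\{Y_k>1/4\}}\le(4Y_k)^{p/\sigma}$. By \eqref{count} and \eqref{U}, the run stops almost surely and $\EE|S(u)|\le C\theta^{-p}$.

Next we show that the potentials are small in $\ell^\rho$, however large the input is. Fix $x$ and put $W(x)=\sum_j|v_j(x)/\theta|^\rho$. For integers $n\ge1$ define
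\[
F_n=\#\{j:A_jG_j(x)\ge\theta n^{-1/\rho}\},\qquad
\mu_n=\EE F_n=\sum_j\min\{1,n(G_j(x)/\theta)^\rho\}.
\]
At the random index $n=1+\nu(x)$, \eqref{final} and the bound $|v_j|\le G_j$ give
\[
F_n<n,\qquad W(x)\le\mu_n/n .
\]
For each fixed $n$, $F_n$ is a sum of independent indicators. Hence $\PP(F_n<n)\le e^n\,\EE e^{-F_n}\le e^{n-\mu_n/2}$. A union bound over the possible indices gives
\begin{equation}\label{W}
\PP(W(x)>t)\le\sum_{n:\,\mu_n>tn}\PP(F_n<n)\le\sum_{n\ge1}e^{-tn/4}\le2e^{-t/4}\qquad(t\ge4).
\end{equation}

It remains to estimate $\EE[v]_{r,s}$. If $0\le\lambda\le\min\{1,\lambda_0\}$, then $1/s\le\lambda/\rho+(1-\lambda)/q$. By H\"older's inequality,
\begin{equation}\label{interp}
\|v(x)\|_{\ell^s}\le\theta\,W(x)^{\lambda/\rho}\,U_k^{1-\lambda},\qquad x\in I_k .
\end{equation}
We distinguish three cases.

If $r<\infty$, take $\lambda=\min\{p\gamma_1,\lambda_0\}$. By \eqref{W}, each moment of $W(x)$ is bounded uniformly in $x$, $u$ and $\theta$. Thus \eqref{interp} and \eqref{U} give $\EE[v]_{r,s}^r\le C\theta^{\lambda r}$.

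If $r=\infty$ and $\lambda_0<1$, apply the previous case with $r_0=p/(1-\lambda_0)$. This gives $\EE[v]_{\infty,s}\le\EE[v]_{r_0,s}\le C\theta^{\lambda_0}$.

If $r=\infty$ and $\lambda_0\ge1$, then $s\ge\rho$. Since $|v_j|\le\theta$, we have $\|v(x)\|_{\ell^s}\le\theta\min\{U_k,W(x)^{1/s}\}$ on $I_k$. The points of $\delta\Z$ lying in intervals with $U_k>1$ form a nonrandom set of at most $C\theta^{-p}$ points. By \eqref{W}, the expected maximum of $W$ over this set is at most $C\log(2+1/\theta)$. Hence $\EE[v]_{\infty,s}\le C\theta L(\theta)$.

In each case Lemma \ref{decode} gives the error bound. \eop

\noindent{\bf Proof of Theorem \ref{main}}\ Theorem \ref{lower} contains all the lower bounds. For the upper bounds, take $\theta=CN^{-1/\max\{p,q\}}$ in Theorem \ref{TA} and $\theta=CN^{-1/p}$ in Theorems \ref{TB} and \ref{TC}. Here $C$ is chosen so that the cost is at most $N$ for all $\eta\le1$. Then let $\eta\to0$. Theorem \ref{TA} gives \eqref{eloc}, and also \eqref{edet} for $p>q$. Theorem \ref{TB} gives \eqref{edet} and \eqref{eran} for $p\le q$. Theorem \ref{TC} gives \eqref{eran} for $p>q$. \eop

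None of the three encoders depends on $r$ or $s$. Each therefore attains its optimal order for all the error norms in \eqref{exps} at once.

\end{document}
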